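\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm,enumerate,cite}

\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\J}{\mathbb{J}}
\newcommand{\e}{\varepsilon}
\newcommand{\rs}{\mathrm{s}}
\newcommand{\rf}{\mathrm{f}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Singular Perturbation Approximations of Optimal Order\\
for General Linear Quantum Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study singularly perturbed linear quantum systems, passive or active, that
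are physically realizable for all small $\e>0$ and have a nonsingular fast
state matrix. For each $r$, we find the exact order in $\e$ of the best
approximation by an $r$-mode physically realizable system in series with a
static Bogoliubov component. The error is that of the transfer function, on a
compact frequency band containing no eigenvalue of the slow subsystem. No linear
system of the same dimension, realizable or not, achieves a better order. For
generic singular perturbations of the Hamiltonian and coupling operators, with
$m$ fields and more than $mq$ fast modes, adding $mq$ modes to the slow ones
lowers the optimal error from order $\e$ to order $\e^{2q+1}$. If the slow and
fast state matrices are Hurwitz, a stable model with at most $(10m+1)q$ added
modes has error $O(\e^{2q+1})$, with no genericity assumption.
\end{abstract}

\section{Introduction}\label{sec:intro}

Networks of cavities, beam splitters and squeezers serve as both plants and
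controllers in coherent quantum feedback control. They are modeled by linear
quantum stochastic differential equations (QSDEs). Only some of these equations
describe a collection of quantum harmonic oscillators coupled to fields, and
those that do are called physically realizable \cite{JNP,SP}. A reduced model
has to keep this property if it is to be built, or used in place of the plant in
a quantum design procedure.

When some oscillators are faster than the others by a factor $1/\e$, the usual
reduced model is the singular perturbation approximation, known in physics as
adiabatic elimination. Limit theorems for it appear in \cite{GV,BVS,GNW}. Its
realizability was studied by Petersen \cite{Pet} for passive linear systems, and
by Vuglar and Petersen \cite{VP} for general ones. For an arbitrary singular
perturbation, \cite[Theorem 2]{VP} shows that the approximate transfer function
is $(J,J)$-unitary. For a special class, in which the Hamiltonian and coupling
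operators are scaled with $\e$, \cite[Theorem 3]{VP} shows that the approximate
system is a physically realizable system in series with a static Bogoliubov
component in the sense of \cite{GJN}.

These results concern one approximation, whose error is $O(\e)$. Higher order
corrections are of current interest \cite{NJBP}, and outside the linear setting
they can fail to be physical \cite{TESR}. For linear systems, other reduction
methods that preserve realizability include cascade truncation of passive
systems \cite{PetLF}, subsystem and quasi-balanced truncation \cite{Nur}, and
$\mathcal H_2$ methods \cite{WXZP,BZ}. The closest to our construction is the
interpolatory projection of Techakesari and Nurdin \cite{TN}. It requires the
symplectic form to be nondegenerate on the chosen subspace, and its
$\mathcal H_\infty$ bounds assume that the reduced system is stable. To our
knowledge, the order in $\e$ that can be reached with a given number of modes
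has not been determined.

We determine this order for every singularly perturbed realizable system with
nonsingular fast state matrix. Our main result, Theorem~\ref{thm:main}, attaches
exponents $\nu_1\le\nu_2\le\cdots$ to the system. It gives an $r$-mode model, of
the physical form found in \cite{VP}, whose transfer function error is
$O(\e^{\nu_{r+1}})$ on compact sets avoiding the slow eigenvalues. It also gives
a matching lower bound for all linear systems with at most $2r+1$ states. It
needs neither the special scaling of \cite{VP} nor any minimality, stability or
genericity hypothesis.

Three further results accompany it. Theorem~\ref{thm:series} splits the full
system exactly into a fast and a slow realizable system in series, and contains
\cite[Theorem 3]{VP} as a limiting case. Theorem~\ref{thm:generic} evaluates the
exponents for generic systems of the special class. Theorem~\ref{thm:stable}
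gives stable realizable models of every order when the slow and fast state
matrices are Hurwitz. Their size is bounded independently of the number of fast
modes.

Several of our tools are classical. The splitting combines the Riccati equations
of singular perturbation theory \cite{KKO} with factorization along invariant
subspaces \cite{BGK,AG}; see \cite{NGP} for cascades of quantum systems. The
reduction is an analogue of balanced truncation \cite{Moo} over the ring of power
series in $\e$; see \cite{BR} for expansions of ordinary balancing in a
parameter. It uses the reciprocal transformation \cite{LA} and Nurdin's
observation that discarding whole modes preserves realizability \cite{Nur}. The
lower bound adapts the Hankel operator argument of \cite{Glo}, and the generic
exponents are the ones that matrix Pad\'e approximation suggests.

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:result} states and
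proves the results. Section~\ref{sec:ex} treats a chain of squeezers, and shows
that the conclusion of \cite[Theorem 3]{VP} can fail outside the special class.
Section~\ref{sec:conc} concludes.

\section{Quantum System Model}\label{sec:model}

We write $X^\#$ for the entrywise adjoint or conjugate of $X$, and put
$X^\dagger=X^{\#T}$ and $J=\diag(I,-I)$. A matrix is \emph{doubled-up} if it has
the form
$\left[\begin{smallmatrix}X_1&X_2\\X_2^\#&X_1^\#\end{smallmatrix}\right]$.
A linear quantum system with $n$ modes and $m$ fields is given by
\begin{equation}\label{eq:model}
\begin{aligned}
\begin{bmatrix}\dif a\\ \dif a^\#\end{bmatrix}
&=F\begin{bmatrix}a\\a^\#\end{bmatrix}\dif t
+G\begin{bmatrix}\dif u\\ \dif u^\#\end{bmatrix},&
\begin{bmatrix}\dif y\\ \dif y^\#\end{bmatrix}
&=H\begin{bmatrix}a\\a^\#\end{bmatrix}\dif t
+K\begin{bmatrix}\dif u\\ \dif u^\#\end{bmatrix},
\end{aligned}
\end{equation}
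where $a$ has $n$ entries, $u$ and $y$ have $m$ entries, and $F,G,H,K$ are
doubled-up.

\begin{definition}[see \cite{SP,VP}]
The system \eqref{eq:model} is \emph{physically realizable} if
$K=\diag(S,S^\#)$ with $S$ unitary, and
\begin{equation}\label{eq:pr}
F=-i\Theta M-\tfrac12\Theta N^\dagger JN,\qquad
G=-\Theta N^\dagger JK,\qquad H=N,\qquad \Theta=TJT^\dagger,
\end{equation}
for some doubled-up $M$, $N$, $T$ with $M$ Hermitian and $T$ nonsingular.
\end{definition}

\begin{definition}[see \cite{GJN}]
A \emph{static Bogoliubov component} is a system with no modes for which
$K^\dagger JK=J$. We call \eqref{eq:model} \emph{Bogoliubov realizable} if
\eqref{eq:pr} holds and $K^\dagger JK=J$.
\end{definition}

Thus a Bogoliubov realizable system is the static component $K$ followed by a
physically realizable system with $S=I$. This is the property established in
\cite[Theorem 3]{VP}.

We work with quadratures. Let
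$\J_n=\left[\begin{smallmatrix}0&I_n\\-I_n&0\end{smallmatrix}\right]$ and
$\J=\J_m$. Conjugation by the unitary matrix
$2^{-1/2}\left[\begin{smallmatrix}I&I\\-iI&iI\end{smallmatrix}\right]$ maps the
doubled-up matrices onto the real ones. It turns $(F,G,H,K)$ into a real system
$(A,B,C,D)$ and $J$ into $i\J$. It turns $\Theta^{-1}$ into $i\Omega$, where
$\Omega$ ranges over the nonsingular real skew-symmetric matrices. Hence
Bogoliubov realizability means that for some such $\Omega$,
\begin{equation}\label{eq:real}
A^T\Omega+\Omega A+C^T\J C=0,\qquad \Omega B+C^T\J D=0,\qquad D^T\J D=\J .
\end{equation}
The first equation says that the matrix $M$ determined by \eqref{eq:pr} is
Hermitian.

Put $v=Ax+Bu$ and $y=Cx+Du$, and likewise for primed vectors. Then
\eqref{eq:real} is equivalent to
\[
v^T\Omega x'+x^T\Omega v'+y^T\J y'=u^T\J u'\qquad\text{for all }x,u,x',u'.
\]
This identity gives three standard facts.
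\begin{enumerate}[(P1)]
\item Taking $v=-sx$ and $v'=sx'$, the transfer function
$\Phi(s)=D+C(sI-A)^{-1}B$ satisfies $\Phi(-s)^T\J\Phi(s)=\J$.
\item Adding two such identities, a series connection of Bogoliubov realizable
systems is Bogoliubov realizable.
\item If $A$ is nonsingular, we may exchange $x$ and $v$. So the
\emph{reciprocal system} $(A^{-1},-A^{-1}B,CA^{-1},D-CA^{-1}B)$ satisfies
\eqref{eq:real} with the same $\Omega$. Its transfer function is $\Phi(1/s)$.
\end{enumerate}

A function of $\e$ is called \emph{analytic} if it is given for small $\e>0$ by a
convergent real power series, which also defines its value at $\e=0$. We write
$f\asymp g$ if $f=O(g)$ and $g=O(f)$ as $\e\downarrow0$, and we set
$\e^\infty=0$. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are listed with
multiplicity.

\section{Main Result}\label{sec:result}

\subsection{General Singular Perturbations}

In quadratures, the singularly perturbed systems of \cite{VP} take the form
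\begin{equation}\label{eq:sys}
\begin{aligned}
\dif x_1&=(A_{11}x_1+A_{12}x_2)\dif t+B_1\dif u,\\
\e\dif x_2&=(A_{21}x_1+A_{22}x_2)\dif t+B_2\dif u,\\
\dif y&=(C_1x_1+C_2x_2)\dif t+D\dif u,
\end{aligned}
\end{equation}
with $n_1$ slow modes, $n_2$ fast modes and $n=n_1+n_2$. We denote this system by
$(A_\e,B_\e,C,D)$ and its transfer function by $\Phi_\e$.

\begin{assumption}\label{as}
The matrix $A_{22}$ is nonsingular, and \eqref{eq:sys} is Bogoliubov realizable
(for instance, physically realizable) for all small $\e>0$. The matrix
$\Omega=\Omega_\e$ in \eqref{eq:real} may depend on $\e$ in any way.
\end{assumption}

The \emph{approximate system}, or slow subsystem, is defined by
\begin{equation}\label{eq:approx}
\begin{bmatrix}A_0&B_0\\C_0&D_0\end{bmatrix}
=\begin{bmatrix}A_{11}&B_1\\C_1&D\end{bmatrix}
-\begin{bmatrix}A_{12}\\C_2\end{bmatrix}A_{22}^{-1}
\begin{bmatrix}A_{21}&B_2\end{bmatrix}.
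\end{equation}
We first show that a series structure is present before the limit is taken.

\begin{theorem}\label{thm:series}
Let Assumption~\ref{as} hold.
\begin{enumerate}[(i)]
\item For small $\e>0$, a change of state variables turns \eqref{eq:sys} into a
Bogoliubov realizable system $(A_\rf/\e,B_\rf/\e,C_\rf,D)$ with $n_2$ modes,
followed in series by a physically realizable system $(A_\rs,B_\rs,C_\rs,I)$ with
$n_1$ modes. The six subscripted matrices are analytic, and at $\e=0$
\[
(A_\rf,B_\rf,C_\rf)=(A_{22},B_2,C_2),\qquad
(A_\rs,B_\rs D_0,C_\rs)=(A_0,B_0,C_0).
\]
\item The approximate system is Bogoliubov realizable if it is stabilizable and
detectable, or if $\Omega_\e=\diag(\J_{n_1},\e\J_{n_2})$.
\end{enumerate}
\end{theorem}

\begin{remark}
The second case of (ii) is \cite[Theorem 3]{VP}; see Section~\ref{sec:special}.
Section~\ref{sec:ex} shows that (ii) is false if both of its hypotheses are
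dropped.
\end{remark}

\begin{proof}
(i) The matrix $A^\times_\e=A_\e-B_\e D^{-1}C$ has the same block form as $A_\e$,
with blocks $A^\times_{ij}=A_{ij}-B_iD^{-1}C_j$. By \eqref{eq:real},
\begin{equation}\label{eq:cross}
A_\e^T\Omega_\e+\Omega_\e A^\times_\e=0 .
\end{equation}
So $\e A_\e^\times$ and $-\e A_\e$ have the same characteristic polynomial.
Letting $\e\to0$ gives
\begin{equation}\label{eq:char}
\det(pI-A_{22}^\times)=\det(pI+A_{22}),
\end{equation}
and $A_{22}^\times$ is nonsingular. By the implicit function theorem there are
analytic solutions $L$ and $E$ of
\[
\begin{aligned}
A_{21}+A_{22}L&=\e LA_\rs,& A_\rs&:=A_{11}+A_{12}L,\\
\e A_{11}^\times E+A_{12}^\times&=E\Lambda,&
\Lambda&:=A_{22}^\times+\e A_{21}^\times E,
\end{aligned}
\]
with $L(0)=-A_{22}^{-1}A_{21}$. Put
$U=\left[\begin{smallmatrix}I\\L\end{smallmatrix}\right]$ and
$W=\left[\begin{smallmatrix}\e E\\I\end{smallmatrix}\right]$. Then
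$A_\e U=UA_\rs$ and $A_\e^\times W=W\Lambda/\e$. By \eqref{eq:cross},
$X=U^T\Omega_\e W$ satisfies $\e A_\rs^TX+X\Lambda=0$. Since $\Lambda(0)$ is
nonsingular, $X=0$ for small $\e$.

The matrix $\mathcal T=[\,U\ \ W\,]$ has inverse
\[
\mathcal T^{-1}=\diag(I-\e EL,\ I-\e LE)^{-1}
\begin{bmatrix}I&-\e E\\-L&I\end{bmatrix},
\]
and $\mathcal T^T\Omega_\e\mathcal T=\diag(\Omega_\rs,\Omega_\rf)$ with both blocks
nonsingular. Define the remaining matrices by
\[
\mathcal T^{-1}A_\e\mathcal T=\begin{bmatrix}A_\rs&A_{\rs\rf}\\0&A_\rf/\e\end{bmatrix},
\qquad
\mathcal T^{-1}B_\e=\begin{bmatrix}B_\rs D\\B_\rf/\e\end{bmatrix},\qquad
C\mathcal T=\begin{bmatrix}C_\rs&C_\rf\end{bmatrix}.
\]
The formula for $\mathcal T^{-1}$ shows that they are analytic. At $\e=0$ the
matrices $A_\rf,B_\rf,C_\rf,A_\rs,C_\rs$ take the stated values, while
$A_{\rs\rf}=A_{12}-EA_{22}$ and $B_\rs D=B_1-EB_2$.

Write \eqref{eq:real} in the new variables. The diagonal blocks of the first
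equation and the two blocks of the second give \eqref{eq:real} for the two
factors, with the matrices $\Omega_\rs$ and $\Omega_\rf$. The off-diagonal block
gives $\Omega_\rs A_{\rs\rf}=-C_\rs^T\J C_\rf=\Omega_\rs B_\rs C_\rf$. Hence
$A_{\rs\rf}=B_\rs C_\rf$, which is the series structure. At $\e=0$ it follows that
\[
B_\rs D_0=B_\rs D-A_{\rs\rf}A_{22}^{-1}B_2=B_1-A_{12}A_{22}^{-1}B_2=B_0 .
\]

(ii) Apply (P1) to the fast factor at $s=0$ and let $\e\to0$. This gives
$D_0^T\J D_0=\J$. It now suffices to show that $\Omega_\rs$ and
$\Omega_\rs^{-1}$ stay bounded, because any limit point of $\Omega_\rs$ is then
nonsingular and gives \eqref{eq:real} for the approximate system. In the second
case this is clear from $\Omega_\rs=\J_{n_1}+\e L^T\J_{n_2}L$.

In the first case, the linear map $X\mapsto(A_\rs^TX+XA_\rs,\,XB_\rs)$ on
skew-symmetric matrices is injective at $\e=0$. Indeed, if $A_0+B_0Y$ is Hurwitz,
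an element of the kernel satisfies $(A_0+B_0Y)^TX+X(A_0+B_0Y)=0$ and so
vanishes. The map is therefore uniformly bounded below for small $\e$. It sends
$\Omega_\rs$ to the bounded pair $(-C_\rs^T\J C_\rs,-C_\rs^T\J)$, so $\Omega_\rs$
is bounded. In the same way, $X\mapsto(A_\rs X+XA_\rs^T,\,XC_\rs^T)$ is injective
at $\e=0$ by detectability, and it sends $\Omega_\rs^{-1}$ to the bounded pair
$(B_\rs\J B_\rs^T,B_\rs\J)$.
\end{proof}

In terms of transfer functions, Theorem~\ref{thm:series} says that
$\Phi_\e=\Phi_\rs\Phi_\rf$, where
\[
\Phi_\rs(s)=I+C_\rs(sI-A_\rs)^{-1}B_\rs,\qquad \Phi_\rf(s)=P_\e(\e s),\qquad
P_\e(p)=D+C_\rf(pI-A_\rf)^{-1}B_\rf .
\]
We attach a block Hankel matrix to each factor:
\[
\mathcal H_\rs=\big[C_\rs A_\rs^{i+j-2}B_\rs\big]_{i,j=1}^{2n_1},\qquad
\mathcal H_\rf=\big[\e^{i+j-1}C_\rf A_\rf^{-i-j}B_\rf\big]_{i,j=1}^{2n_2},\qquad
\mathcal H=\diag(\mathcal H_\rs,\mathcal H_\rf).
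\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold. There are exponents $\nu_1\le\dots\le\nu_n$ in
$\{0,1,\dots,\infty\}$ such that
\[
\sigma_{2j-1}(\mathcal H)\asymp\sigma_{2j}(\mathcal H)\asymp\e^{\nu_j},
\qquad j=1,\dots,n .
\]
Let $0\le r<n$, and let $\mathcal K\subset\mathbb C$ be an infinite compact set
containing no eigenvalue of $A_0$. Then there are $c_1,c_2,\e_0>0$ such that the
following hold for $0<\e<\e_0$.
\begin{enumerate}[(i)]
\item Some Bogoliubov realizable system with at most $r$ modes has a transfer
function $\hat\Phi_\e$ with
\[
\sup_{s\in\mathcal K}\|\Phi_\e(s)-\hat\Phi_\e(s)\|\le c_1\e^{\nu_{r+1}} .
\]
\item The transfer function $R$ of every real or complex linear system with at
most $2r+1$ states satisfies
\[
\sup_{s\in\mathcal K}\|\Phi_\e(s)-R(s)\|\ge c_2\e^{\nu_{r+1}} .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The least number of modes with which the error can be made $O(\e^k)$ is therefore
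$\#\{j:\nu_j<k\}$, and dropping realizability saves no states. The system in (ii)
may depend on $\e$ arbitrarily. The construction in (i) does not depend on
$\mathcal K$, which would typically be a segment of the imaginary axis. The
exponents can be read off algebraically, since $2(\nu_1+\dots+\nu_j)$ is the least
order of vanishing of a $2j\times2j$ minor of $\mathcal H$. The theorem makes no
claim about stability, which is treated in Section~\ref{sec:stable}.
\end{remark}

The proof rests on a lemma in which the modes are graded by the order of
vanishing of $\Omega$.

\begin{lemma}\label{lem:trunc}
Let $(A,B,C,D)$ be analytic, and Bogoliubov realizable with $n$ modes for small
$\e>0$. Let $\Psi$ be its transfer function. There are integers
$0\le\mu_1\le\dots\le\mu_d$, $d\le n$, with the following properties.
\begin{enumerate}[(i)]
\item For small $\e>0$, the matrix $[CA^{i+j-2}B]_{i,j=1}^{2n}$ has rank $2d$, and
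its singular values satisfy $\sigma_{2j-1}\asymp\sigma_{2j}\asymp\e^{\mu_j}$.
\item For each $k\in\{0,1,\dots,\infty\}$ and small $\e>0$, there is a Bogoliubov
realizable system with $\#\{j:\mu_j<k\}$ modes whose transfer function is
$\Psi+O(\e^k)$, uniformly on each closed subset of $\mathbb C$ containing no
eigenvalue of $A(0)$. If $A$ is nonsingular for small $\e>0$, the state matrix of
this system can be taken nonsingular too.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first two steps we replace the system by a smaller analytic one and keep
the notation. Each replacement preserves $\Psi$, and the new characteristic
polynomial divides the old one for small $\e>0$. So $A$ acquires no new
eigenvalues, either for small $\e>0$ or at $\e=0$.

\emph{Step 1: making $\Omega$ analytic.} The ring of convergent real power series
is a principal ideal domain, in which each nonzero element is a power of $\e$
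times a unit. The module generated by the columns of
$\mathcal C=[B,AB,\dots,A^{2n-1}B]$ is therefore free, and it is $A$-invariant by
the Cayley--Hamilton theorem. Let the columns of $V$ be a basis of it. Then $V$
has full column rank for small $\e>0$, and $AV=VA'$, $B=VB'$ and $V=\mathcal CW$
with $A',B',W$ analytic. Replace $(A,B,C,\Omega)$ by $(A',B',CV,V^T\Omega V)$.
Equations \eqref{eq:real} still hold, though $\Omega$ may now be singular, and the
new matrix $\mathcal C$ satisfies $\mathcal CW=I$. By \eqref{eq:real},
\[
\Omega B=-C^T\J D,\qquad \Omega A^{j+1}B=-A^T(\Omega A^jB)-C^T\J CA^jB .
\]
By induction $\Omega\mathcal C$ is analytic, and so is $\Omega=\Omega\mathcal CW$.

\emph{Step 2: normal form.} If $\Omega\ne0$, choose an entry with the least order
of vanishing. It divides all other entries, so the $2\times2$ principal block
containing it can be split off by elementary congruences. Repeating this and
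rescaling by units, we find a change of basis, analytic with analytic inverse,
after which
\[
\Omega=\diag(\e^{\mu_1}\J_1,\dots,\e^{\mu_d}\J_1,0),\qquad
0\le\mu_1\le\dots\le\mu_d .
\]
If $\Omega x=0$, the second equation of \eqref{eq:real} gives $Cx=0$, and the first
then gives $\Omega Ax=0$. So the coordinates of the zero block influence neither
the other coordinates nor the output, and we delete them. Now $\Omega$ is
nonsingular for $\e>0$, \eqref{eq:real} holds, and $\mathcal C(0)$ still has full
row rank.

\emph{Step 3: proof of (i).} By \eqref{eq:real}, the matrices
\[
\tilde C:=C\Omega^{-1}=-(D^T\J)^{-1}B^T,\qquad
\tilde A:=\Omega A\Omega^{-1}=-A^T-C^T\J\tilde C
\]
are analytic. The pair $(\tilde C,\tilde A)$ arises from $(B^T,-A^T)$ by output
injection and an invertible change of outputs. Hence it is observable at $\e=0$.
Let $\tilde{\mathcal O}$ be its observability matrix with $2n$ block rows. Since
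$CA^i=\tilde C\tilde A^i\Omega$, the Hankel matrix equals
$\tilde{\mathcal O}\Omega\mathcal C$. As $\tilde{\mathcal O}(0)$ is injective and
$\mathcal C(0)$ is surjective, its nonzero singular values have the same orders as
those of $\Omega$.

\emph{Step 4: proof of (ii).} For $k=\infty$ we keep the whole system, and for
$k=0$ we keep only $D$. Otherwise, label the modes with $\mu_j<k$ by $a$ and the
rest by $b$. Because $\Omega=\diag(\Omega_a,\Omega_b)$, the system
$(A_{aa},B_a,C_a,D)$ satisfies \eqref{eq:real} with $\Omega_a$. Let $\Psi_a$ be its
transfer function. We have
\[
\Omega_b=O(\e^k),\qquad C_b=\tilde C_b\Omega_b=O(\e^k),\qquad
\Omega_aA_{ab}=-A_{ba}^T\Omega_b-C_a^T\J C_b=O(\e^k).
\]
Since $\Omega_a^{-1}=O(\e^{1-k})$, it follows that $A_{ab}(0)=0$. So the
eigenvalues of $A_{aa}(0)$ are eigenvalues of $A(0)$. The same is true of
$\tilde A_{aa}(0)$, because $\tilde A_{aa}=\Omega_aA_{aa}\Omega_a^{-1}$ for $\e>0$.
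The resolvents of $A$, $A_{aa}$ and $\tilde A_{aa}$ are therefore uniformly bounded
on the given closed set for small $\e$.

Let $X_a,X_b$ be the blocks of $(zI-A)^{-1}B$. Then
$X_a=(zI-A_{aa})^{-1}(B_a+A_{ab}X_b)$, and so
\[
\begin{aligned}
\Psi(z)-\Psi_a(z)&=\big[C_b+C_a(zI-A_{aa})^{-1}A_{ab}\big]X_b\\
&=\big[C_b+\tilde C_a(zI-\tilde A_{aa})^{-1}\Omega_aA_{ab}\big]X_b=O(\e^k).
\end{aligned}
\]
Finally, replacing $A_{aa}$ by $A_{aa}+t\Omega_a^{-1}$ with $t$ real preserves
\eqref{eq:real}. The new matrix is nonsingular for all but finitely many $t$.
Choosing such a $t$ with $\|t\Omega_a^{-1}\|\le\e^k$ changes $\Psi_a$ by $O(\e^k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:trunc} to the slow factor, and to the reciprocal of the fast
factor,
\[
\big(\e A_\rf^{-1},\ -A_\rf^{-1}B_\rf,\ \e C_\rf A_\rf^{-1},\ P_\e(0)\big).
\]
The latter is analytic, and its state matrix vanishes at $\e=0$. The two Hankel
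matrices are $\mathcal H_\rs$ and $-\mathcal H_\rf$. Merging the two lists of
integers and padding with $\infty$ gives $\nu_1,\dots,\nu_n$.

(i) Take $k=\nu_{r+1}$, and choose $\rho>0$ with
$\mathcal K\subset\{|s|\le\rho\}$. The lemma approximates $\Phi_\rs$ on
$\mathcal K$, and $\Phi_\rf(1/z)$ on $\{|z|\ge1/\rho\}$, with error $O(\e^k)$. We
take the second approximant with nonsingular state matrix. By (P3), its reciprocal
is Bogoliubov realizable and approximates $\Phi_\rf$ on $\{|s|\le\rho\}$. Connect
the two approximants in series. The result is Bogoliubov realizable by (P2), and
has $\#\{j:\nu_j<k\}\le r$ modes. Its error on $\mathcal K$ is $O(\e^k)$, because
$\Phi_\rs$ and $\Phi_\rf$ are uniformly bounded there.

(ii) We may assume that $\nu=\nu_{r+1}$ is finite. If the claim fails, there are a
sequence $\e\to0$ and systems $R_\e$ with at most $2r+1$ states such that
$\delta_\e:=\sup_{\mathcal K}\|\Phi_\e-R_\e\|=o(\e^\nu)$.

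We first transfer this estimate to a circle. Let $b_\e$ be the product of the
characteristic polynomials of the two state matrices, scaled so that its
coefficient vector has norm one. Then $b_\e(\Phi_\e-R_\e)$ is a matrix polynomial
of degree at most $2n+2r+1$ which is $O(\delta_\e)$ on $\mathcal K$. Since
$\mathcal K$ is infinite, the supremum over $\mathcal K$ is a norm on such
polynomials, so the coefficients are $O(\delta_\e)$. Pass to a subsequence along
which $b_\e\to b\ne0$. Choose $\rho$ larger than the spectral radius of $A_0$ such
that $b$ has no zero on $|s|=\rho$. For small $\e$ in the subsequence, neither
state matrix has an eigenvalue on this circle, and
\begin{equation}\label{eq:circle}
\sup_{|s|=\rho}\|\Phi_\e(s)-R_\e(s)\|=o(\e^\nu).
\end{equation}

In the space $L^2$ of $\mathbb C^{2m}$-valued functions on the circle, let $\Pi_+$
be the orthogonal projection onto the nonnegative powers of $s$, and let
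$\Pi_-=I-\Pi_+$. For a matrix function $R$ acting by multiplication, put
\[
\Gamma(R)=\Pi_-R\,\Pi_++\Pi_+R\,\Pi_- .
\]
The two terms act on orthogonal subspaces and have orthogonal ranges, and
$\|\Gamma(R)\|\le\sup_{|s|=\rho}\|R(s)\|$. For $R=R_\e$, they are the Hankel
operators of the parts of $R_\e$ with poles inside and outside the circle. By
Kronecker's theorem their ranks add up to at most $2r+1$. Thus \eqref{eq:circle}
gives
\begin{equation}\label{eq:small}
\sigma_{2r+2}(\Gamma(\Phi_\e))=o(\e^\nu).
\end{equation}

On the other hand, $\Phi_\rs$ is holomorphic and uniformly bounded on
$\{|s|\ge\rho\}\cup\{\infty\}$, and $\Phi_\rf$ is so on $\{|s|\le\rho\}$. By (P1)
the same holds for their inverses. So $\Phi_\rs^{\pm1}$ preserve the range of
$\Pi_-$, and $\Phi_\rf^{\pm1}$ preserve the range of $\Pi_+$. Consequently
\[
\Pi_-\Phi_\e\Pi_+=(\Pi_-\Phi_\rs\Pi_+)(\Pi_+\Phi_\rf\Pi_+),\qquad
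\Pi_+\Phi_\e\Pi_-=(\Pi_+\Phi_\rs\Pi_+)(\Pi_+\Phi_\rf\Pi_-).
\]
On the range of $\Pi_+$, the operators $\Pi_+\Phi_\rf\Pi_+$ and
$\Pi_+\Phi_\rs\Pi_+$ have the uniformly bounded inverses
$\Pi_+\Phi_\rf^{-1}\Pi_+$ and $\Pi_+\Phi_\rs^{-1}\Pi_+$. In the basis of powers of
$s/\rho$, the operators $\Pi_-\Phi_\rs\Pi_+$ and $\Pi_+\Phi_\rf\Pi_-$ contain
$\mathcal H_\rs$ and $-\mathcal H_\rf$ as submatrices, up to scaling of rows and
columns by fixed powers of $\rho$. Hence
$\sigma_{2r+2}(\Gamma(\Phi_\e))\ge c\,\sigma_{2r+2}(\mathcal H)\asymp\e^\nu$ for
some $c>0$. This contradicts \eqref{eq:small}.
\end{proof}

\subsection{A Special Class of Singular Perturbations}\label{sec:special}

The special class of \cite{VP} is defined as follows. List the slow variables
before the fast ones, fix a unitary $S$, and take $\Theta=\diag(J,J)$ and
\begin{equation}\label{eq:special}
M=\begin{bmatrix}M_a&\e^{-1/2}M_b\\ \e^{-1/2}M_b^\dagger&\e^{-1}M_d\end{bmatrix},
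\qquad N=\begin{bmatrix}N_a&\e^{-1/2}N_b\end{bmatrix}
\end{equation}
in \eqref{eq:pr}. All blocks are doubled-up, and $M_a,M_d$ are Hermitian. Dividing
the fast variables by $\sqrt\e$ gives a system \eqref{eq:sys} with
$\Omega_\e=\diag(\J_{n_1},\e\J_{n_2})$. We now evaluate the exponents for generic
members of this class, using a criterion that also applies outside it. Let
\[
\mathcal M_q=\big[C_2A_{22}^{-i-j}B_2\big]_{i,j=1}^{q},
\]
a constant matrix of rank at most $2\min(mq,n_2)$.

\begin{theorem}\label{thm:generic}
\leavevmode
\begin{enumerate}[(i)]
\item Under Assumption~\ref{as}, $\nu_{n_1+mq+1}\ge q+1$ for all integers $q$ with
$0\le mq<n_2$.
\item Suppose in addition that the approximate system is minimal, and that
$\rank\mathcal M_q=2\min(mq,n_2)$ for $1\le q\le q_0$. Then
\[
\nu_1=\dots=\nu_{n_1}=0,\qquad
\nu_{n_1+j}=2\lceil j/m\rceil-1\quad\text{for }1\le j\le\min(mq_0,n_2).
\]
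\item In the class \eqref{eq:special}, the hypotheses of (ii) hold with
$q_0=\lceil n_2/m\rceil$ for all $(M_a,M_b,M_d,N_a,N_b)$ outside a proper real
algebraic subset.
\end{enumerate}
\end{theorem}

\begin{remark}
For a generic system \eqref{eq:special} with $n_2>mq$, the best model with
$n_1+mq$ modes thus has error of exact order $\e^{2q+1}$. The model of \cite{VP}
is the case $q=0$. Each further group of $m$ modes gains two orders, and an
incomplete group gains none until all $n$ modes are used.
\end{remark}

\begin{proof}
(i) We have $\rank\mathcal H_\rs\le2n_1$, and all rows of $\mathcal H_\rf$ after
the first $2mq$ are $O(\e^{q+1})$. So $\mathcal H$ is within $O(\e^{q+1})$ of a
matrix of rank at most $2(n_1+mq)$.

(ii) Minimality gives $\rank\mathcal H_\rs(0)=2n_1$, so the slow factor contributes
$n_1$ zero exponents. The matrix $\mathcal H_\rf$ is obtained from the analytic
matrix $[C_\rf A_\rf^{-i-j}B_\rf]$ by multiplying the $i$th block row and the $i$th
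block column by $\e^{i-1/2}$. Each $l\times l$ minor of $\mathcal H_\rf$ is
therefore $O(\e^{w_l})$, where
\[
w_l=\sum_{t=1}^l\big(2\lceil t/(2m)\rceil-1\big).
\]
Let $l\le2\min(mq_0,n_2)$ and $q=\lceil l/(2m)\rceil$. Then $\mathcal M_{q-1}$ is
nonsingular or empty, and $\rank\mathcal M_q\ge l$. By taking a Schur complement,
we can extend $\mathcal M_{q-1}$ to a nonsingular $l\times l$ submatrix of
$\mathcal M_q$. The corresponding minor of $\mathcal H_\rf$ has order exactly
$w_l$. The product of the $l$ largest singular values is comparable to the largest
modulus of an $l\times l$ minor. Hence
$\sigma_l(\mathcal H_\rf)\asymp\e^{w_l-w_{l-1}}$, as claimed.

(iii) Each hypothesis says that one of finitely many rational functions of the
real parameters is nonzero, and none depends on $S$. So it is enough to satisfy
each of them by some system with $A_{22}$ nonsingular.

For $l\ge1$, let $\gamma$ be the $m\times l$ matrix with ones on its main diagonal
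and zeros elsewhere. Let $\Xi$ be the $l\times l$ matrix with $\Xi e_j=e_{j+m}$,
where $e_j=0$ for $j>l$. Put $\alpha=\Xi-\Xi^T-\frac12\gamma^T\gamma$. The system
\begin{equation}\label{eq:chain}
(I_2\otimes\alpha,\ -I_2\otimes\gamma^T,\ I_2\otimes\gamma,\ I)
\end{equation}
satisfies \eqref{eq:real} with $\Omega=\J_l$. The columns of
$[\gamma^T,\alpha\gamma^T,\dots,\alpha^{q-1}\gamma^T]$ span exactly the first
$\min(mq,l)$ coordinate directions, and the same holds with $\alpha^T$ in place of
$\alpha$. So \eqref{eq:chain} is minimal, and its Hankel matrix with $q\times q$
blocks has rank $2\min(mq,l)$. If $\alpha x=0$, then
$\|\gamma x\|^2=-2x^T\alpha x=0$, and $x=0$ by observability. Thus $\alpha$ is
nonsingular.

For the rank conditions, take $l=n_2$ and let $(A_{22},B_2,C_2,D)$ be the
reciprocal of \eqref{eq:chain}. Here $D=I_2\otimes S$ with $S$ real, and
$D^T\J D=\J$ makes $S$ orthogonal. So this fast system occurs in the class
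\eqref{eq:special}, and $-\mathcal M_q$ is the Hankel matrix just considered. For
minimality, take \eqref{eq:chain} with $l=n_1$ as the slow part, together with
$M_b=0$, $N_b=0$ and $M_d=I$.
\end{proof}

\subsection{Stable Approximations}\label{sec:stable}

We return to the general class and ask for models that inherit stability.

\begin{theorem}\label{thm:stable}
Let Assumption~\ref{as} hold, let $A_0$ and $A_{22}$ be Hurwitz, and let $q\ge1$.
There are $c,\e_0>0$ with the following property. For $0<\e<\e_0$, some Bogoliubov
realizable system with Hurwitz state matrix and at most $n_1+(10m+1)q$ modes has a
transfer function $\hat\Phi_\e$ with
\[
\|\Phi_\e(i\omega)-\hat\Phi_\e(i\omega)\|\le c\,\min\{1,|\e\omega|^{2q+1}\}
\qquad\text{for all }\omega\in\mathbb R .
\]
\end{theorem}

\begin{remark}
For a generic system \eqref{eq:special} with $n_2\ge mq$,
Theorems~\ref{thm:main} and~\ref{thm:generic} show that any model of this accuracy
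has at least $n_1+mq$ modes. In that case stability costs at most a factor of $11$
in the number of added modes. We do not claim that this factor is sharp.
\end{remark}

We shall match the Taylor expansion of $P_\e$ with that of a stable system. By a
\emph{jet} we mean a real power series in $p$, taken modulo $p^{2q+1}$. Let
$\mathcal G$ be the group of $2m\times2m$ jets with $g(0)=I$ and
$g(-p)^T\J g(p)=\J$. The map $g\mapsto(g-I)(g+I)^{-1}$ is a homeomorphism of
$\mathcal G$ onto the vector space of jets $X$ with $X(0)=0$ and
$X(-p)^T\J+\J X(p)=0$.

Let $V$ be a real $2m\times m$ matrix of rank $m$ with $V^T\J V=0$. For an
$m\times m$ function or jet $Z$ with $Z(-p)^T=Z(p)$, define the \emph{shear}
\[
U_V(Z)=I+VZV^T\J .
\]
It satisfies the identity in (P1), it has determinant one, and
$U_V(Z)U_V(Z')=U_V(Z+Z')$. We use the five matrices
\[
V_1=\begin{bmatrix}I\\0\end{bmatrix},\quad
V_2=\begin{bmatrix}0\\I\end{bmatrix},\quad
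V_3=\begin{bmatrix}I\\I\end{bmatrix},\quad
V_4=\begin{bmatrix}I\\ \Delta\end{bmatrix},\quad
V_5=\begin{bmatrix}I\\ \mathbf 1\mathbf 1^T\end{bmatrix},
\]
where $\Delta=\diag(1,\dots,m)$ and $\mathbf 1$ is the vector of ones. The proof
needs two lemmas. The first is a version for jets of the classical fact that
shears generate the symplectic group.

\begin{lemma}\label{lem:shear}
Every $g\in\mathcal G$ with $\det g=1$ can be written as
$U_{V_1}(Z_1)\cdots U_{V_5}(Z_5)$, where the jets $Z_i$ satisfy $Z_i(0)=0$ and
$Z_i(-p)^T=Z_i(p)$ and depend continuously on $g$.
\end{lemma}

\begin{proof}
Suppose that a product $\tilde g$ of this form equals $g$ modulo $p^j$. For $j=1$
we take all $Z_i=0$. Write $\tilde g^{-1}g=I+p^jY\J+O(p^{j+1})$ and put
$\theta=(-1)^j$. Membership in $\mathcal G$ gives $Y^T=\theta Y$, and the
determinant condition gives $\tr(Y\J)=0$. For $\theta=-1$, the latter says that the
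upper right block $Y_{12}$ has zero trace. Adding $p^jW_i$ to each $Z_i$ changes
$\tilde g$ by $p^j\sum_iV_iW_iV_i^T\J+O(p^{j+1})$. So it suffices to solve
\[
Y=\sum_{i=1}^5V_iW_iV_i^T,\qquad W_i^T=\theta W_i,
\]
with the $W_i$ linear in $Y$.

The upper right block of this equation is
$Y_{12}=W_3+W_4\Delta+W_5\mathbf 1\mathbf 1^T$. The diagonal of the last term is
$W_5\mathbf 1$. This can be any vector if $\theta=1$, and any vector with zero sum
if $\theta=-1$. Choose $W_5$ to match the diagonal of $Y_{12}$, and give $W_3$ and
$W_4$ zero diagonals. For $k<l$, let $w_3,w_4$ be their $(k,l)$ entries. The
$(k,l)$ and $(l,k)$ entries of $W_3+W_4\Delta$ are then $w_3+lw_4$ and
$\theta(w_3+kw_4)$, and these can be prescribed freely. Finally, $W_1$ and $W_2$
match the two diagonal blocks of $Y$. Induction on $j$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:damp}
Fix $V$, and let $Z$ range over a compact set of jets with $Z(0)=0$ and
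$Z(-p)^T=Z(p)$. There are Bogoliubov realizable systems with $2mq$ modes, whose
matrices depend continuously on $Z$ and on $\delta\in[0,1]$, with the following
properties. The state matrix is always nonsingular, and it is Hurwitz for
$\delta>0$. For $\delta=0$ the transfer function has the jet $U_V(Z)$.
\end{lemma}

\begin{proof}
Let $l\ne0$ be real, and let $v=v_1-iv_2$ with $v_1,v_2\in\mathbb R^m$ and
$v_1\ne0$. Put $\kappa=\delta\|Vv_1\|^2$ and consider the one-mode system
\[
C=\begin{bmatrix}Vv_1&\ Vv_2-\delta\J Vv_1\end{bmatrix},\qquad
A=-l\J_1-\tfrac{\kappa}{2}I,\qquad B=\J_1C^T\J,\qquad D=I .
\]
Since $C^T\J C=\kappa\J_1$, it satisfies \eqref{eq:real} with $\Omega=\J_1$. The
eigenvalues of $A$ are $-\kappa/2\pm il$. For $\delta=0$, its transfer function is
$U_V(\zeta_l(vv^\dagger))$, where for Hermitian $X$ we set
\[
\zeta_l(X)=\frac{l\re X+p\im X}{l^2+p^2}.
\]

For Hermitian $Y_1,\dots,Y_q$, the coefficients of $p^{2j}$ and $p^{2j-1}$ in
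$\sum_{l=1}^q\zeta_l(Y_l)$ are
\[
(-1)^j\sum_{l=1}^q l^{-2j-1}\re Y_l\qquad\text{and}\qquad
(-1)^{j-1}\sum_{l=1}^q l^{-2j}\im Y_l .
\]
The even coefficients of $Z$ are symmetric and the odd ones are skew-symmetric.
Solving two Vandermonde systems, for $j=1,\dots,q$, we find Hermitian $Y_l$ and a
real symmetric $Y_0$, all linear in $Z$, such that
$Z=Y_0+\sum_{l=1}^q\zeta_l(Y_l)$ as jets. Fix $t>0$ so that all $Y_l+tI$ are
positive definite on the compact set. As $\zeta_{-l}(tI)=-\zeta_l(tI)$,
\[
Z=Y_0+\sum_{l=1}^q\big(\zeta_l(Y_l+tI)+\zeta_{-l}(tI)\big).
\]
Each of these $2q$ positive definite matrices is the sum of $vv^\dagger$ over the
$m$ columns $v$ of its positive square root. These columns depend continuously on
$Z$. Each has nonzero real part, because the square root has positive diagonal.
Connect the corresponding $2mq$ one-mode systems in series with the static
component $U_V(Y_0)$.
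\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
By Theorem~\ref{thm:series}, $A_\rs$ and $A_\rf$ are Hurwitz for small $\e$. If
$n_2\le q$ we use the full system, so assume that $n_2>q$. If $Q$ satisfies the
identity in (P1) and is regular at $0$, write $[Q]\in\mathcal G$ for the jet of
$Q(0)^{-1}Q(p)$. Put $g_\e=[P_\e]$, so that $g_\e\to g_0=[P_0]$.

\emph{Step 1: matching the determinant.} Since $\det D=1$, \eqref{eq:char} gives
$\det P_0(p)=\varphi(-p)/\varphi(p)$, where $\varphi(p)=\det(pI-A_{22})$. We use
Routh's criterion \cite[Ch.~XV]{Gan}, applied to the reversed polynomial. It says
that for a real Hurwitz polynomial of degree $d$, the ratio $f$ of the odd part to
the even part has the form
\[
f(p)=p\big/\big(\tau_1+p^2/(\tau_2+\dots+p^2/\tau_d)\big),\qquad
\tau_1,\dots,\tau_d>0 .
\]
Conversely, every such fraction arises from a Hurwitz polynomial of degree $d$,
whose coefficients are polynomials in the $\tau_j$.

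The coefficient of $p^{2j-1}$ in $f$ is
$(-1)^{j-1}/(\tau_1^2\cdots\tau_{j-1}^2\tau_j)$ plus a continuous function of
$\tau_1,\dots,\tau_{j-1}$. So for $d\ge q$ the jet of $f$ depends only on
$\tau_1,\dots,\tau_q$, and this dependence is a homeomorphism of the positive
orthant onto an open set of odd jets. Also
$\varphi(-p)/\varphi(p)=(1-f)/(1+f)$ when $f$ is the ratio for $\varphi$. Hence the
jets $\varphi_1(-p)/\varphi_1(p)$, with $\varphi_1$ Hurwitz of degree $q$ and
$\varphi_1(0)=1$, form an open set $\mathcal D$ in the group of scalar jets $b$
with $b(0)=1$ and $b(-p)b(p)=1$. The polynomial $\varphi_1$ depends continuously on
the jet, and $\det g_0\in\mathcal D$.

Fix $\varphi_2(p)=(1+\eta p)^q$, with $\eta>0$ so small that
$\det g_0\cdot\varphi_2(p)/\varphi_2(-p)\in\mathcal D$. For all $g$ in a small
closed ball $\mathcal B\subset\mathcal G$ centered at $g_0$, we then obtain
$\varphi_1$, continuous in $g$, such that
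\[
\det g=h(p)/h(-p)\ \text{ as jets},\qquad h(p):=\varphi_2(-p)/\varphi_1(p).
\]
Let $(A_h,B_h,C_h,D_h)$ be the companion realization of $h$. Then $D_h\ne0$, and
the eigenvalues of $A_h^\times=A_h-B_hC_h/D_h$ all equal $1/\eta$. The system
\[
\big(\diag(A_h,-A_h^{\times T}),\ \diag(B_h,-C_h^T/D_h),\
\diag(C_h,-B_h^T/D_h),\ \diag(D_h,1/D_h)\big)
\]
has $q$ modes, one field and a Hurwitz state matrix. It satisfies \eqref{eq:real}
with $\Omega=\J_q$, and its transfer function is $\diag(h(p),1/h(-p))$. Let it act
on the first field, leaving the other fields unchanged, and call the resulting
transfer function $Q_g$. Then $Q_g(0)=I$ and $\det[Q_g]=\det g$.

\emph{Step 2: matching the whole jet.} Apply Lemma~\ref{lem:shear} to
$[Q_g]^{-1}g$, and Lemma~\ref{lem:damp} to each of the five shears. Multiplying
$Q_g$ on the right by the five resulting transfer functions gives Bogoliubov
realizable systems $Q_{g,\delta}$ with $(10m+1)q$ modes. Their matrices are
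continuous in $(g,\delta)\in\mathcal B\times[0,1]$. Their state matrices are
nonsingular, and Hurwitz for $\delta>0$. Moreover $[Q_{g,0}]=g$.

Identify $\mathcal G$ with a normed vector space as above, and let $\varrho$ be the
radius of $\mathcal B$. By uniform continuity we can fix $\delta>0$ such that
$\|[Q_{g,\delta}]-g\|\le\varrho/2$ on $\mathcal B$. When $\|g_\e-g_0\|\le\varrho/2$,
the continuous map
\[
g\mapsto g_\e+g-[Q_{g,\delta}]
\]
sends $\mathcal B$ into itself. By Brouwer's theorem it has a fixed point $g$, and
then $[Q_{g,\delta}]=g_\e$. With this $g$, put
$\hat P_\e(p)=P_\e(0)Q_{g,\delta}(0)^{-1}Q_{g,\delta}(p)$. By (P1), the constant
factor is a static Bogoliubov component.

\emph{Step 3: the estimate.} The difference $P_\e-\hat P_\e$ vanishes to order at
least $2q+1$ at $p=0$. The realizations of both terms lie in compact sets of
systems with Hurwitz state matrices. So the difference is uniformly bounded on the
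imaginary axis, and it is holomorphic and uniformly bounded on a fixed disc about
$0$. By the Schwarz lemma, it is $O(\min\{1,|p|^{2q+1}\})$ on the imaginary axis,
uniformly in $\e$. Take $\hat\Phi_\e(s)=\Phi_\rs(s)\hat P_\e(\e s)$. The
substitution $p=\e s$ preserves \eqref{eq:real}, with $\e\Omega$ in place of
$\Omega$. Since $A_0$ is Hurwitz, $\Phi_\rs$ is uniformly bounded on the imaginary
axis, and the theorem follows from (P2).
\end{proof}

\section{Illustrative Examples}\label{sec:ex}

\subsection{A Cavity Driven Through a Chain of Squeezers}

Let one field pass through $\ell\ge2$ identical squeezers, and then through a
cavity with coupling parameter $\kappa>0$. Each squeezer has coupling parameter
$\gamma/\e$ and real squeezing parameter $\chi/\e$, with $|\chi|<\gamma/2$. The
system belongs to the class \eqref{eq:special}, with $m=n_1=1$ and $n_2=\ell$.
Putting $\alpha=(\gamma/2-\chi)^{-1}$ and $\beta=(\gamma/2+\chi)^{-1}$, we have
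\[
\Phi_\e(s)=\frac{s-\kappa/2}{s+\kappa/2}\,
\diag\big(h(\e s)^\ell,\ h(-\e s)^{-\ell}\big),\qquad
h(p)=-\frac\alpha\beta\,\frac{1-\beta p}{1+\alpha p}.
\]
The approximation of \cite{VP} replaces $h^\ell$ by the constant $h(0)^\ell$, with
an error of order $\e$. Replace it instead by
\[
\hat h(p)=h(0)^\ell\,\frac{1-\hat\beta p}{1+\hat\alpha p},\qquad
\hat\alpha+\hat\beta=\ell(\alpha+\beta),\qquad
\hat\alpha-\hat\beta=\alpha-\beta .
\]
Both $\hat\alpha$ and $\hat\beta$ are positive. So the new model consists of a
static squeezer, one stable dynamic squeezer and the cavity. Expanding logarithms
gives
\[
\frac{h(p)^\ell}{\hat h(p)}
=1+\frac{\ell(\ell^2-1)(\alpha+\beta)^3}{12}\,p^3+O(p^4),
\]
and the error is now of order $\e^3$.

Let $w_j$ be the Taylor coefficients of $h(p)^\ell$, or of $h(-p)^{-\ell}$. We have
$w_1\ne0$. Also $w_1w_3\ne w_2^2$, because a rational function of degree one
matches $w_1$ and $w_2$ but not $w_3$. So $\mathcal M_1$ and $\mathcal M_2$ are
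nonsingular, and Theorem~\ref{thm:generic} gives $(\nu_1,\nu_2,\nu_3)=(0,1,3)$. By
Theorem~\ref{thm:main}, no linear model with three states improves on order $\e$,
and none with five states improves on order $\e^3$.

\subsection{An Approximate System That Is Not Realizable}

Consider the passive system, written in annihilation operators,
\[
\begin{aligned}
\dif a_1&=(ia_1-a_2)\dif t,&\qquad
\e\dif a_3&=-(a_1+a_2+a_3)\dif t-2\dif u,\\
\e\dif a_2&=(a_1+a_3)\dif t,&
\dif y&=(a_1+a_3)\dif t+\dif u .
\end{aligned}
\]
Its fast state matrix $\left[\begin{smallmatrix}0&1\\-1&-1\end{smallmatrix}\right]$
is Hurwitz. In the variables $z_1=a_1+a_3$, $z_2=a_2$ and $z_3=\e(a_2-ia_1)$, the
equations become
\[
\begin{aligned}
\e\dif z_1&=-(z_1+z_2+z_3)\dif t-2\dif u,&\qquad
\dif z_3&=(z_1+iz_3)\dif t,\\
\e\dif z_2&=z_1\dif t,&
\dif y&=z_1\dif t+\dif u .
\end{aligned}
\]
They have the form \eqref{eq:pr} with $S=1$ and
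$\Theta=\diag(\Theta_1,-\Theta_1)$, where $\Theta_1=2\diag(\e^{-1},\e^{-1},1)$. So
the system is physically realizable for every $\e>0$. Its approximate system is
\[
\dif a_1=ia_1\dif t+2\dif u,\qquad \dif y=\dif u .
\]
Here $C_0=0$ and $B_0\ne0$, which contradicts the second equation of
\eqref{eq:real} for every nonsingular $\Omega$. Thus the conclusion of
\cite[Theorem 3]{VP} can fail outside the special class, although
Theorem~\ref{thm:main} still applies. The nonminimal example in \cite{Pet} is of a
different kind: there $B_0$ and $C_0$ both vanish, and the approximate system is a
closed pair of oscillators.

\section{Conclusion}\label{sec:conc}

We have shown that physically realizable systems in series with static Bogoliubov
components provide singular perturbation approximations of every order, whenever
the full system is realizable and its fast state matrix is nonsingular. For each
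number of modes, we found the exact order of the transfer function error on
compact frequency bands avoiding the slow eigenvalues. Unconstrained linear models
of the same dimension cannot improve on it. For generic perturbations of the
Hamiltonian and coupling operators, the orders are $1,3,5,\dots$, with $m$
additional modes for each step. When the slow and fast state matrices are Hurwitz,
these orders are reached by stable models with at most $10m+1$ additional modes
for each step. The least number of modes needed by a stable model remains open.

\end{document}
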